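# The minimax rate for the index of increase when the error density has jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of increase of a transfer function is the share of its total variation that comes from upward movement. Its natural empirical version is consistent for exact outputs but collapses to $1/2$ for noisy ones. We determine the best possible accuracy when the inputs are evenly spread and the errors have a known, piecewise smooth density with at least one jump. For transfer functions of Hölder smoothness $1<s\le3$ whose total variation is bounded away from zero, the minimax risk has exact order $n^{-(1+\kappa)(s-1)/(s+1)}$. Here $\kappa=1/(3s)$ if the density jumps both up from zero and down to zero, and $\kappa=1/(3s+1)$ otherwise. The lower bounds hold for every $s>1$. Uniform and exponential errors therefore have different exponents, namely $7/18$ and $8/21$ when $s=2$.

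## 1 Introduction

Suppose that a filter with an unknown transfer function $h$ receives inputs $x_1<\dots<x_n$ from the window $[0,1]$ and returns

$$Y_i=h(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are independent and identically distributed (iid). Davydov and Zitikis (2017) measure the monotonicity of $h$ by the index of increase

$$\mathrm I(h)=\frac{\int_0^1(h')_+}{V(h)}=\frac12+\frac{h(1)-h(0)}{2V(h)},\qquad V(h)=\int_0^1|h'|.\tag{1.2}$$

Its empirical version is $\mathrm I_n=\sum(Y_i-Y_{i-1})_+/\sum|Y_i-Y_{i-1}|$.

Gribkova and Zitikis (2018) proved, under regularity conditions, that $\mathrm I_n$ is consistent when the inputs are random and there are no errors. They also gave a general condition under which $\mathrm I_n\to1/2$, and used it to explain why non-degenerate errors of finite variance destroy consistency. The remedy that they point to is due to Chen et al. (2018), who average neighbouring outputs. For equidistant inputs and Hölder smoothness $1<s\le2$, averaging gives the rate $n^{-(s-1)/(2s+1)}$.

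Neither the degeneracy nor the remedy depends on the shape of the error distribution. Yet many error densities have jumps, the uniform density of rounding errors being the most familiar, and jumps are informative. They allow $h$ to be estimated at the rate $n^{-s/(s+1)}$ (see Jirak et al., 2014, for one-sided errors). Plugging such an estimator into (1.2) gives the rate $n^{-(s-1)/(s+1)}$ for the index. How much further can one go?

Existing results suggest different answers. In Gaussian white noise, the plug-in rate for an $L_1$-norm can be improved only by logarithmic factors (Lepski et al., 1999; Han et al., 2020). In boundary models there are polynomial improvements for linear functionals (Korostelev and Tsybakov, 1993; Gayraud, 1997; Reiß and Selk, 2017). The closest work to ours is by Reiß and Wahl (2019). For a Poisson support boundary of smoothness $s\le1$, they estimate functionals $\int\Phi(h)$, including $\int|h|$, without bias and at the optimal rate $n^{-(s+1/2)/(s+1)}$. Smooth functionals of boundaries and their lengths have also been studied (Kim and Korostelev, 2000; Cuevas et al., 2007). These results do not give the minimax rate for $\int|h'|$, which is a non-smooth functional of the derivative.

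We find this rate for $1<s\le3$, with no logarithmic gap, for evenly spread inputs and every known piecewise smooth error density with a jump. Exactly two rates occur, and both are polynomially faster than the plug-in rate.

Section 2 states the results, and Section 3 applies them to common error distributions. The proofs are in Section 4, and Section 5 records what remains open.

## 2 Main results

For $s>1$, put $k_0=\lceil s\rceil-1$ and

$$\|h\|_s=\max_{0\le k\le k_0}\|h^{(k)}\|_\infty+\sup_{x\ne y}\frac{|h^{(k_0)}(x)-h^{(k_0)}(y)|}{|x-y|^{s-k_0}}.$$

We work under three conditions.

**(C1)** The inputs are deterministic, and every interval $J\subset[0,1]$ of length $|J|\ge n^{-2/3}$ contains between $c_1n|J|$ and $c_2n|J|$ of them, for fixed $c_1,c_2>0$. Alternatively, they are the order statistics of an iid sample, independent of the errors, whose density on $[0,1]$ is bounded away from zero and infinity.

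**(C2)** The errors have a known density $p$ with a finite non-empty set $\mathcal E$ of jump points, so that $p(e-)\ne p(e+)$ for $e\in\mathcal E$. On each component of $\mathbf R\setminus\mathcal E$, the function $p$ is Lipschitz, and $\sqrt p$ is locally absolutely continuous with a square-integrable derivative.

**(C3)** The transfer function belongs to $\mathcal H=\{h:\|h\|_s\le L,\ V(h)\ge v\}$, where $0<v\le c_sL$. The constant $c_s>0$ depends only on $s$ and is fixed in Section 4.1.

We say that $p$ has *two walls* if

$$p(e-)=0\quad\text{and}\quad p(e'+)=0\qquad\text{for some }e,e'\in\mathcal E.\tag{W}$$

Define

$$r_n=n^{-(1+\kappa)(s-1)/(s+1)},\qquad 
\kappa=\begin{cases}1/(3s)&\text{if (W) holds},\\ 1/(3s+1)&\text{otherwise.}\end{cases}$$

**Theorem 2.1.** *Let (C1)–(C3) hold with $s>1$. There is $c>0$ such that, for all large $n$, every estimator $\widehat{\mathrm I}$ satisfies*

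$$\sup_{h\in\mathcal H}\mathbf E_h|\widehat{\mathrm I}-\mathrm I(h)|\ge c\,r_n.$$

**Theorem 2.2.** *Let (C1)–(C3) hold with $1<s\le3$. There is $C<\infty$ such that, for all large $n$, the estimator $\widehat{\mathrm I}_n$ constructed in Section 4.2 satisfies*

$$\sup_{h\in\mathcal H}\mathbf E_h|\widehat{\mathrm I}_n-\mathrm I(h)|\le C\,r_n.$$

The estimator uses $s,L,v$ and $p$, but not the distribution of the inputs. The same proofs give both theorems for $V(h)$ in place of $\mathrm I(h)$.

We next explain informally, in two parts, where the exponents come from.

*Part 1.* Cover a flat stretch of $h$ with ripples of width $\delta$ and height $t=\delta^s$. Changing their frequency changes $V(h)$ by about $t/\delta$. If their phases are random, however, it does not change the distribution of any single output. The information therefore comes from pairs of observations that share a ripple and whose errors are within $t$ of jump points. There are about $n^2\delta t^2$ such pairs.

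*Part 2.* These pairs must be told apart from similar-looking ones. Put $\Delta\approx n^{-1/(s+1)}$ and $a=\Delta^s$. The data determine the height of the graph to within $a$ and its slope to within $a/\Delta$.

Without two walls, two nearby observations at the same height may lie anywhere in a band of width $a$. Only a fraction $t/a$ of such pairs lie on the graph, which leaves information of order $n^2t^3\delta/a$.

With two walls, one observation can bound the graph from above while the other bounds it from below. Such a pair can still be produced by a graph without ripples that passes between the two points. The relevant fraction is now the ratio of slopes, $(t/\delta)/(a/\Delta)$, and the information is of order $n^2t^3\Delta/a$.

In both cases, setting the information equal to one gives $t/\delta\asymp r_n$.

## 3 An illustration

Uniform errors, and normal errors truncated to a bounded interval, satisfy (C2) and (W). Exponential, half-normal and Lomax errors satisfy (C2) but not (W). No moment assumption is needed. The table lists the exponents $\alpha$ in the rates $n^{-\alpha}$.

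| | $s=3/2$ | $s=2$ | $s=3$ |
|---|---|---|---|
| Guarantee of Chen et al. (2018), finite variance | $1/8$ | $1/5$ | $1/5$ |
| Plug-in bound from Lemma 4.2 | $1/5$ | $1/3$ | $1/2$ |
| Minimax rate without (W) | $13/55$ | $8/21$ | $11/20$ |
| Minimax rate with (W) | $11/45$ | $7/18$ | $5/9$ |

The faster rate is fragile. Replace each uniform error by a normal one with a fixed probability in $(0,1)$, however small. The density still has an upward and a downward jump, but (W) fails. For $s=2$, the optimal rate changes from $n^{-7/18}$ to $n^{-8/21}$.

## 4 Proofs

Throughout, $n$ is large. The positive constants $c,C$ depend only on $s,L,v,p$ and the bounds in (C1).

By Chernoff's inequality, random inputs satisfy the deterministic version of (C1) with probability $1-O(1/n)$. Our loss is bounded and our priors do not depend on the inputs, so it suffices to treat deterministic inputs.

Fix $\eta\in(0,1]$, on which $c,C$ will not depend, and put

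$$\Delta=\frac1{\lceil n^{1/(s+1)}\rceil},\quad a=\Delta^s,\quad M=n\Delta,\qquad
\delta=\frac1{\lceil\eta^{-1}\Delta^{-1-\kappa}\rceil},\quad t=\delta^s,\quad m=n\delta.$$

For fixed $\eta$,

$$Ma\to1,\quad na^2\to0,\quad n^{-2/3}\ll\delta\ll\Delta,\quad a\Delta^{1/3}=O(t),\quad t/\delta\sim\eta^{s-1}r_n.\tag{4.1}$$

Let $\Lambda=n^2t^3\Delta/a$ under (W), and $\Lambda=n^2t^3\delta/a$ otherwise. In both cases,

$$\Lambda\to\eta^{1/\kappa}.\tag{4.2}$$

We partition $[0,1]$ into *blocks* of length $\Delta$.

### 4.1 Proof of Theorem 2.1

We use the method of two fuzzy hypotheses (Tsybakov, 2009). Priors that are hard to distinguish unless two observations share a small cell are familiar from random-design problems (e.g., Shen et al., 2020). Here we must also hide the informative pairs.

For finite measures, write $\mathsf d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over sums of measures and over products of probability measures. It is at most the sum of the two masses and does not increase under randomization. For probability measures, $\mathsf d$ bounds the total variation distance.

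If (W) fails, then either all $p(e+)$ or all $p(e-)$, $e\in\mathcal E$, are positive. Changing the signs of the outputs interchanges these cases, and $\mathrm I(-h)=1-\mathrm I(h)$. We may thus assume that all $p(e+)$ are positive whenever (W) fails.

#### 4.1.1 The priors

Fix two infinitely differentiable functions. The first, $\chi$, has compact support in $(0,1)$, takes values in $[0,1]$, and equals $1$ on $[1/4,3/4]$. The second, $\psi$, has compact support in $(-1,1)$, with $|\psi|\le1$ and $\psi(u)=u$ for $|u|\le1/2$. For an interval $J$, put $\chi_J(x)=\chi((x-\inf J)/|J|)$.

For $\vartheta\in\{0,1\}$, we define a random function $g$ independently on the blocks $B\subset[0,1/2]$, and let it vanish elsewhere. In the central quarter of $B$, place $\lfloor\Delta/(4\delta)\rfloor$ disjoint *cells* $J$ of length $\delta$. With probability $1/2$, the block carries a *rippled plateau*

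$$g=H\chi_B+\sum_J\phi_J,\qquad \phi_J(x)=t\chi_J(x)\cos(\Theta_J+\vartheta x/\delta).\tag{4.3}$$

Here $H$ is uniform on $[2a,3a]$, the $\Theta_J$ are uniform on $[0,2\pi]$, and all are independent. For each $x$, the law of $\phi_J(x)$ does not depend on $\vartheta$. Moreover, $|\phi_J|\le t$ and $|\phi_J'|\le\gamma:=C_0t/\delta$, where $C_0=1+\|\chi'\|_\infty$.

With probability $1/2$, the block carries a *decoy*, whose law does not depend on $\vartheta$. If (W) fails, the decoy is $g=0$. Under (W), it is

$$g(x)=H\chi_B(x)+\sigma a_j\psi\Big(\frac{x-z}{\ell_j}\Big),\qquad \ell_j=2^{-j}\Delta/16,\quad a_j=\ell_j^s.\tag{4.4}$$

Its four parameters are independent:

- $H$ is uniform on $[a,4a]$;
- $\sigma$ is a fair sign;
- $z$ is uniform on the central three eighths of $B$;
- the level $j\ge0$ has probability proportional to $2^{-j/2}$.

The last term of (4.4) is supported where $\chi_B=1$.

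In all cases, $0\le g\le5a$. We also have $\|g\|_s\le C$, because every plateau, ripple and bump has bounded norm, and the supports within each of these three families are disjoint.

Fix a smooth, non-constant, non-decreasing function that vanishes on $[0,1/2]$. Let $h_*$ be its positive multiple with $\|h_*\|_s=L/2$, and set $c_s=V(h_*)/L$. For a sufficiently small constant $\rho>0$, the function $h=h_*+\rho g$ always belongs to $\mathcal H$, and

$$\mathrm I(h)=\frac12+\frac{V(h_*)}{2(V(h_*)+\rho V(g))}.\tag{4.5}$$

We have

$$\mathbf E_\vartheta|\phi_J'|=\frac{2t}{\pi}\sqrt{(\chi_J')^2+\vartheta^2\chi_J^2/\delta^2},$$

and $\chi_B'$ vanishes on the cells. Hence $\mathbf E_1V(g)-\mathbf E_0V(g)\ge ct/\delta$. Each block contributes at most $Ca$ to $V(g)$. Thus $V(g)\le Ca/\Delta\to0$ and, by (4.1), $\mathbf{Var}_\vartheta V(g)\le Ca^2/\Delta=o(t^2/\delta^2)$.

By (4.5), there are numbers $I_0,I_1$ such that

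$$|I_0-I_1|\ge ct/\delta,\qquad \mathrm I(h)=I_\vartheta+o_{\mathbf P}(t/\delta)\ \text{ under prior }\vartheta.\tag{4.6}$$

Let $P_\vartheta$ be the law of the outputs under prior $\vartheta$. We shall prove that

$$\mathsf d^2(P_0,P_1)\le C\Lambda+o(1).\tag{4.7}$$

This implies the theorem. Indeed, by (4.2), we can fix $\eta$ so small that the two error probabilities of every test sum to at least $3/4$. Apply this to the test that chooses the $I_\vartheta$ nearer to $\widehat{\mathrm I}$. By (4.6), under one of the priors, $|\widehat{\mathrm I}-\mathrm I(h)|\ge|I_0-I_1|/3$ with probability at least $1/4$.

#### 4.1.2 Simplifying the errors

The next reduction is an elementary local analogue of the Poisson approximation of Meister and Reiß (2013).

Subtract $h_*(x_i)$ from $Y_i$. The remaining shifts $\theta=\rho g(x_i)$ lie in $[0,\bar a]$, where $\bar a=5\rho a$. Let $\mathcal N=\bigcup_{e\in\mathcal E}[e,e+\bar a]$, and define the density

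$$q_\theta(y)=\begin{cases}p(e-),&e\le y<e+\theta,\ e\in\mathcal E,\\ p(e+),&e+\theta\le y\le e+\bar a,\ e\in\mathcal E,\\ c_\theta\,p(y),&y\notin\mathcal N,\end{cases}$$

where $c_\theta=1+O(a)$ is the normalizing constant.

On $\mathcal N$, we have $|p(y-\theta)-q_\theta(y)|\le Ca$ almost everywhere. For $y\notin\mathcal N$, the interval $[y-\theta,y]$ contains no jump, so (C2) and the Cauchy–Schwarz inequality give

$$\int_{\mathcal N^c}\big(\sqrt{p(y-\theta)}-\sqrt{p(y)}\big)^2dy\le C\theta^2.$$

Consequently, $\mathsf d^2(p(\cdot-\theta),q_\theta)\le Ca^2$. Since $na^2\to0$, it suffices to prove (4.7) when the observations have densities $q_{\rho g(x_i)}$. The blocks are independent, so we work in one block and then add the bounds.

#### 4.1.3 The case without two walls

Since all $p(e+)$ are positive, $q_\theta$ is absolutely continuous with respect to $q_0$, and

$$\int\frac{q_\theta q_{\tilde\theta}}{q_0}=1+\nu\min(\theta,\tilde\theta)+O(a^2),\qquad \nu=\sum_{e\in\mathcal E}\frac{(p(e+)-p(e-))^2}{p(e+)}.$$

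Let $\mu_\vartheta$ be the law of (4.3). Because of the decoy, both mixture densities in the block are at least $\frac12\prod_iq_0(y_i)$. Their squared distance $\mathsf d^2$ is therefore at most

$$\iint\prod_{x_i\in B}\Big(\int\frac{q_{\rho g(x_i)}q_{\rho\tilde g(x_i)}}{q_0}\Big)\,d(\mu_0-\mu_1)(g)\,d(\mu_0-\mu_1)(\tilde g).\tag{4.8}$$

The product equals $\Psi(g,\tilde g)+O(Ma^2)$, where

$$\Psi(g,\tilde g)=\exp\Big\{\nu\rho\sum_{x_i\in B}\min(g(x_i),\tilde g(x_i))\Big\}\le C.$$

Condition on the heights $H,\tilde H$. If $\tilde H>H+2t$, then $g\le\tilde g$ everywhere. Thus $\Psi$ does not depend on the ripples of $\tilde g$, and its signed integral vanishes. The case $H>\tilde H+2t$ is symmetric.

The remaining case has probability at most $4t/a$. In that case, write

$$\Psi=\exp\Big\{\nu\rho\min(H,\tilde H)\sum_i\chi_B(x_i)\Big\}\prod_Je^{Z_J},$$

where

$$Z_J=\nu\rho\sum_{x_i\in J}\big(\min(g(x_i),\tilde g(x_i))-\min(H,\tilde H)\big).$$

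The $Z_J$ are conditionally independent, and $|Z_J|\le Cmt\le C$. Their means involve only one-point laws of the ripples, so they are the same for all four choices of the two priors. Since $\log\mathbf Ee^{Z_J}=\mathbf EZ_J+O(m^2t^2)$ and there are at most $M/m$ cells, the four conditional means of $\Psi$ differ by $O(Mmt^2)$.

Hence (4.8) is at most $C(Mmt^3/a+Ma^2)$. Summing over the blocks gives $C(n^2t^3\delta/a+na^2)$, which proves (4.7) in this case.

#### 4.1.4 The case with two walls

We first pass to a more informative experiment. Put $\bar p=\sum_{e\in\mathcal E}\max(p(e-),p(e+))$. Let the thresholds $T_i$ be iid uniform on $[0,1/(\rho\bar p)]$ and independent of $g$. Suppose that we observe the thresholds and the labels

$$\lambda_i=\mathbf 1\{T_i\ge g(x_i)\}.$$

An observation with density $q_{\rho g(x_i)}$ can be generated from $(T_i,\lambda_i)$ as follows. If $T_i\le5a$, then for each $e\in\mathcal E$ return $e+\rho T_i$ with probability $p(e+)/\bar p$ when $\lambda_i=1$, and with probability $p(e-)/\bar p$ when $\lambda_i=0$. In all remaining cases, draw from $p$ conditioned on $\mathcal N^c$.

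It is therefore enough to bound the expected squared distance between the two laws of the labels given the thresholds. All indices below refer to inputs in the block $B$.

Put $\tau_l=T_l/\chi_B(x_l)$, with $\tau_l=\infty$ when $\chi_B(x_l)=0$. These variables are independent, and each falls in an interval of length $u$ with probability at most $Cu$. In the central half of $B$, we have $\tau_l=T_l$.

Call an index $l$ *active* at height $H$ if $|\tau_l-H|\le t$. Under (4.3), an inactive index has the label $\mathbf 1\{\tau_l\ge H\}$, whatever the ripples are. Call a pair $i<k$ *tight* if its inputs lie in the same cell and

$$T_i\in[2a-t,3a+t],\qquad |T_i-T_k|\le\gamma(x_k-x_i).$$

For two inputs in the same cell,

$$\mathbf P\{(i,k)\text{ is tight}\}\le Ca\gamma(x_k-x_i)\le Cat.\tag{4.9}$$

Given the thresholds, divide the heights $H\in[2a,3a]$ into three sets.

- $E_1$: some cell contains two active indices $i<k$, and the block contains either a third active index or a tight pair other than $(i,k)$.
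- $E_2$: exactly two indices are active, and they form the only tight pair of the block.
- $E_0$: all other heights.

The conditional law of the labels is $\pi_*+\pi^0_\vartheta+\pi^1_\vartheta+\pi^2_\vartheta$. Here $\pi_*$ is the contribution of the decoys, and the other terms come from rippled plateaus with heights in $E_0,E_1,E_2$.

*The set $E_0$.* We claim that $\pi_0^0=\pi_1^0$. If no cell has two active indices, then the label law does not depend on $\vartheta$, because the ripples are independent and have the same one-point laws. Otherwise, exactly two indices are active, they share a cell, and they are not tight. If, say, $T_i>T_k+\gamma|x_i-x_k|$, then $\lambda_k=1$ implies $\lambda_i=1$. The joint law of these labels is thus determined by their marginals, which again do not depend on $\vartheta$.

*The set $E_1$.* Fix $H$. There are at most $CMm$ pairs sharing a cell, and each is active with probability at most $Ct^2$. Given the thresholds of such a pair, the following bounds hold:

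- a third active index exists with probability at most $CMt$;
- a tight pair sharing exactly one index with it exists with probability at most $Cmt$;
- a disjoint tight pair exists with probability at most $CMm\,at$.

Each bound is at most $Ct/a$. Integrating over $H$ gives

$$\mathbf E\,\mathsf d^2(\pi_0^1,\pi_1^1)\le\mathbf E|E_1|/a\le CMmt^3/a.\tag{4.10}$$

*The set $E_2$.* If this set is non-empty, let $(i,k)$ be the unique tight pair. Then $E_2\subset[T_i-t,T_i+t]$. The measures $\pi_\vartheta^2$ have mass at most $t/a$ and are supported on the four label vectors satisfying

$$\lambda_l=\mathbf 1\{\tau_l\ge T_i\}\quad\text{for all }l\ne i,k.\tag{4.11}$$

For any tight pair, let $w_{ik}$ be the smallest mass that $\pi_*$ gives to one of these four vectors. Then

$$\mathsf d^2(\pi_*+\pi_0^2,\pi_*+\pi_1^2)\le\sum_{(i,k)\text{ tight}}\min\Big\{\frac{2t}a,\frac{t^2}{a^2w_{ik}}\Big\}.\tag{4.12}$$

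The other observations may rule out the decoys of any one level. The next lemma shows that using all levels overcomes this.

**Lemma 4.1.** *Condition on values of $T_i,T_k$ for which $(i,k)$ is tight, and put $u=x_k-x_i$. The conditional mean of the corresponding minimum in (4.12) is at most $Ct^2\Delta/(a^2u)$.*

*Proof.* Let $j_*$ be the largest level with $\ell_j\ge C_1\delta$, where $C_1=\max\{4,(2C_0)^{1/(s-1)}\}$. For $j\le j_*$, the slope $\beta_j=a_j/\ell_j$ is at least $2\gamma$. Call such a level *clear* if both of the following hold:

(a) no $l\ne i,k$ satisfies $|x_l-x_i|\le2\ell_j$ and $|\tau_l-T_i|\le2a_j$;

(b) at least one of $[T_i-a_j,T_i]$ and $[T_i,T_i+a_j]$ contains no $\tau_l$ with $l\ne i,k$.

Almost surely, failure of (b) requires two distinct indices. Since $2s\ge s+1$,

$$\mathbf P\{j\text{ is not clear}\}\le Cn\ell_ja_j+C(Ma_j)^2\le C2^{-j(s+1)}.\tag{4.13}$$

Suppose that $j$ is clear. Consider decoys of level $j$ whose height $H$ lies in an empty interval from (b), with $|H-T_i|\le a_j/8$. Put $\zeta=z+\sigma(T_i-H)/\beta_j$ and require that $|\zeta-x_i|<u/2$.

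Both $x_i$ and $x_k$ are then within $\ell_j/8+3\delta/2\le\ell_j/2$ of $z$. In particular, all these values of $H$ and $z$ are allowed by the prior. At $x=x_i$ and $x=x_k$,

$$g(x)=T_i+\sigma\beta_j(x-\zeta).$$

Thus $\lambda_i=\mathbf 1\{\sigma(\zeta-x_i)\ge0\}$ and $\lambda_k=\mathbf 1\{\sigma(\zeta-\zeta_0)\ge0\}$, where, by tightness,

$$\zeta_0=x_k+\sigma(T_i-T_k)/\beta_j\ge x_i+u/2.$$

The two signs $\sigma$, combined with the two ranges $\zeta\in(x_i-u/2,x_i)$ and $\zeta\in(x_i,x_i+u/2)$, produce all four values of $(\lambda_i,\lambda_k)$.

The other labels satisfy (4.11). If $|x_l-z|\ge\ell_j$, this follows from (b). Otherwise, $\chi_B(x_l)=1$ and $|g(x_l)-T_i|\le9a_j/8$, so it follows from (a). Multiplying the probabilities of the choices of $j,H,\sigma$ and $z$, we obtain

$$w_{ik}\ge c\,2^{-j/2}\,\frac{a_j}a\,\frac u\Delta\ge c\,2^{-j(s+1/2)}\frac u\Delta.$$

By (4.13), the first clear level equals $j$ with probability at most $C2^{-j(s+1)}$. No level is clear with probability at most $C2^{-j_*(s+1)}\le Ct/a$. The conditional mean is therefore at most

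$$C\frac{t^2\Delta}{a^2u}\sum_{j\ge0}2^{-j/2}+C\frac{t^2}{a^2},$$

which proves the lemma. $\square$

By (4.9) and Lemma 4.1, each pair sharing a cell contributes at most $Ct^3\Delta/(a\delta)$ to the mean of (4.12). All the blocks together contain at most $Cnm=Cn^2\delta$ such pairs, so their total contribution is at most $Cn^2t^3\Delta/a=C\Lambda$. The bounds (4.10) sum to at most $Cn^2t^3\delta/a\le C\Lambda$. This proves (4.7) and Theorem 2.1. $\square$

### 4.2 Proof of Theorem 2.2

Take $\eta=1$ and put $b=a\log^2n$. By (4.1),

$$b^2=o(t),\qquad b/n=o(t^2),\qquad b/a=o(a/t),\qquad a=o(t/\delta).\tag{4.14}$$

Odd-numbered observations will give a pilot estimator, and even-numbered ones will correct it. Removing bias by counting observations near a pilot boundary is the device used for linear functionals in the works cited in Section 1. Reiß and Wahl (2019, Remark 2.2) note that it extends to functionals of several values of the boundary. We use a binned two-point version and orient it by the pilot to reduce its variance.

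#### 4.2.1 The pilot

On a block $B$, consider the polynomials

$$P_z(x)=a\sum_{l=0}^{k_0}z_l\Big(\frac{x-\inf B}{\Delta}\Big)^l,\qquad z\in\mathbf Z^{k_0+1},\quad\sup_B|P_z|\le2L.$$

Let $\hat h$ on $B$ maximize $\sum p(Y_i-P_z(x_i))$ over this finite set, where the sum runs over odd $i$ with $x_i\in B$. Break ties by a fixed rule. The derivative $\hat h'$ is taken block by block.

**Lemma 4.2.** *There are random variables $R_B\ge1$ with $\mathbf P(R_B>u)\le Ce^{-cu}$ such that, on $B$,*

$$|\hat h-h|\le CaR_B,\qquad|\hat h'-h'|\le CaR_B/\Delta.$$

*Proof.* Put $D(u)=\int(p(y+u)-p(y))^2dy$. We first check that

$$c|u|\le D(u)\le C|u|\qquad\text{for }|u|\le4L.$$

Between the jumps, $p'=2\sqrt p\,(\sqrt p)'$ is integrable. Hence $p$ is bounded and has bounded variation, which gives the upper bound. Any jump gives the lower bound for small $u$. For the remaining $u$, it follows because $D$ is continuous and an integrable density cannot be periodic.

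We also have $\mathbf Ep(\varepsilon_1+u)=\int p^2-D(u)/2$.

Round the Taylor coefficients of $h$ to obtain an admissible $z^*$ with $|P_{z^*}-h|\le Ca$ and $|P_{z^*}'-h'|\le Ca/\Delta$. For another admissible $z$, set

$$Z_i=p(Y_i-P_z(x_i))-p(Y_i-P_{z^*}(x_i)),\qquad S=\sum_i|P_z(x_i)-P_{z^*}(x_i)|.$$

Since $Ma\le C$, the bounds on $D$ give

$$|Z_i|\le C,\qquad\sum\mathbf EZ_i\le C-cS,\qquad\sum\mathbf EZ_i^2\le CS.$$

By equivalence of norms on polynomials of degree $k_0$, we have $|P_z-P_{z^*}|\ge ca|z-z^*|$ on a subinterval of length $c\Delta$. Thus $S\ge c|z-z^*|$.

For a small constant $\omega>0$, we have $\mathbf Ee^{\omega Z_i}\le\exp(\omega\mathbf EZ_i+\omega^2\mathbf EZ_i^2)$. The maximizer $\hat z$ therefore satisfies

$$\mathbf P(\hat z=z)\le\mathbf P\Big(\sum Z_i\ge0\Big)\le Ce^{-c|z-z^*|}.$$

Sum over the lattice and take $R_B=1+|\hat z-z^*|$. $\square$

The event $\Omega=\{\sup|\hat h-h|\le b\}$ has probability $1-O(1/n)$. Below, $\mathbf P_*$, $\mathbf E_*$ and $\mathbf{Var}_*$ are conditional on the odd-numbered observations, and all conditional bounds are asserted on $\Omega$.

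#### 4.2.2 The estimator

Under (W), choose $e,e'$ as in that condition. Otherwise, let $e=e'$ be any jump point. For even $i$, write $h_i=h(x_i)$, $\hat h_i=\hat h(x_i)$ and $W_i=[\hat h_i-b,\hat h_i+b]$. For a bounded interval $G$, define

$$\xi_i^e(G)=|G\cap(\hat h_i+b,\infty)|+\frac{\mathbf 1\{Y_i-e\in G\cap W_i\}-p(e-)|G\cap W_i|}{p(e+)-p(e-)},$$

and define $\xi_i^{e'}$ in the same way. On $W_i$, the density of $Y_i-e$ is

$$p(e-)+(p(e+)-p(e-))\mathbf 1\{y\ge h_i\}+O(b).\tag{4.15}$$

Since $h_i\in W_i$, it follows that

$$\mathbf E_*\xi_i^e(G)=|G\cap[h_i,\infty)|+O(b\,|G\cap W_i|),\tag{4.16}$$

and likewise for $e'$. In particular, $\bar h_i=\hat h_i+b-\xi_i^e(W_i)$ has conditional mean $h_i+O(b^2)$ and conditional variance $O(b)$.

For every integer $l$, cut $[\hat h_i+la,\hat h_i+(l+1)a)$ into $\lceil a/(t(1+l^2))\rceil$ equal half-open bins. Call the resulting partition of the real line $\mathcal G_i$. It has three properties:

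- every bin has length at least $t/2$;
- at most $C(a/t+b/a)\le Ca/t$ bins meet $W_i$;
- if $x_i\in B$, the bin containing $h_i$ has length at most $CtR_B^2$.

For distinct even $i,k$, we estimate $(h_k-h_i)_+$ by

$$A_{ik}=\sum_{G\in\mathcal G_i}\xi_i^e(G)\Big(1-\frac{\xi_k^{e'}(G)}{|G|}\Big).\tag{4.17}$$

The sum is finite, since the first factor vanishes below $W_i$ and the second vanishes above $W_k$.

Now partition $[0,1]$ into consecutive intervals $J_1,\dots,J_N$ of length $\delta=1/N$. For $j<N$, let $(J_j^+,J_j^-)=(J_{j+1},J_j)$ if $\hat h'(j\delta)\ge0$, and $(J_j^+,J_j^-)=(J_j,J_{j+1})$ otherwise. With all averages taken over even indices, put

$$U_j=\operatorname*{avg}_{x_i\in J_j^+,\ x_k\in J_j^-}\big(\bar h_i-\bar h_k+2A_{ik}\big)$$

and

$$\widehat V=\sum_{j<N}U_j+\operatorname*{avg}_{x_i\in J_1}\int_0^{x_i}|\hat h'|+\operatorname*{avg}_{x_i\in J_N}\int_{x_i}^1|\hat h'|.$$

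Empty averages, which can occur for exceptional random inputs, are set to zero. Finally, let $\widehat{\mathrm I}_n$ be the point of $[0,1]$ nearest to

$$\frac12+\frac{\hat h(1)-\hat h(0)}{2\max(\widehat V,v)}.$$

Since $|h(1)-h(0)|\le V(h)$, equation (1.2) gives

$$|\widehat{\mathrm I}_n-\mathrm I(h)|\le\frac{|\hat h(0)-h(0)|+|\hat h(1)-h(1)|+|\widehat V-V(h)|}{2v}.$$

By Lemma 4.2 and (4.14), it remains to prove that

$$\mathbf E\big[\mathbf 1_\Omega|\widehat V-V(h)|\big]\le Ct/\delta.\tag{4.18}$$

#### 4.2.3 The bias

Let $K_j$ be the closure of $J_j\cup J_{j+1}$. Let $R_j$ be the largest $R_B$ among the at most two blocks that meet $K_j$.

In the conditional mean of (4.17), the remainders from (4.16) contribute $O(b^2)$ in total. Without these remainders, each bin not containing $h_i$ contributes exactly $|G\cap[h_i,\infty)\cap(-\infty,h_k)|$. The bin containing $h_i$ contributes this amount up to an error of at most its length. Hence

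$$|\mathbf E_*A_{ik}-(h_k-h_i)_+|\le CtR_j^2.$$

As $|h_i-h_k|=h_i-h_k+2(h_k-h_i)_+$, we obtain

$$\Big|\mathbf E_*U_j-\operatorname*{avg}_{x_i\in J_j,\ x_k\in J_{j+1}}|h_i-h_k|\Big|\le CtR_j^2.\tag{4.19}$$

Next we show that, for arbitrary points $u_j\in J_j$,

$$0\le\sum_{j<N}\Big(\int_{u_j}^{u_{j+1}}|h'|-|h(u_{j+1})-h(u_j)|\Big)\le C\delta^{s-1}.\tag{4.20}$$

A summand vanishes unless $h'$ has a zero in $K_j$. If $s\le2$, every remaining summand is at most $C\delta^s$, and (4.20) follows (compare Chen et al., 2018, Lemma 4.1).

If $2<s\le3$, every remaining summand is at most $4\delta^2\sup_{K_j}|h''|$. List the remaining indices in one residue class modulo $3$ as $j_1<\dots<j_r$. Their intervals are disjoint, so Rolle's theorem gives a zero of $h''$ in the convex hull of $K_{j_l}\cup K_{j_{l+1}}$. Since $s-2\le1$,

$$\sup_{K_{j_l}}|h''|\le C(j_{l+1}-j_l)\delta^{s-2}\qquad\text{for }l<r.$$

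These suprema sum to at most $C\delta^{s-3}$, and the supremum for $l=r$ is at most $L$. This proves (4.20).

Average (4.20) over independent uniform choices of $u_j$ among the even-numbered inputs in $J_j$. Replacing $h'$ by $\hat h'$ in the two end integrals costs at most $C\delta a/\Delta$ in mean. Together with (4.19), this gives

$$\mathbf E\big[\mathbf 1_\Omega|\mathbf E_*\widehat V-V(h)|\big]\le Ct/\delta.\tag{4.21}$$

#### 4.2.4 The variance

Apply the Hoeffding decomposition to each summand of $U_j$. Its projection on $Y_i$ differs from a constant by a bounded random variable that vanishes unless $Y_i-e\in W_i$. Its projection on $Y_k$ has the same form, with the event that $Y_k-e$ or $Y_k-e'$ lies in $W_k$. Both projections therefore have variance $O(b)$.

The degenerate part is a constant multiple of the doubly centred version of

$$\sum_{G\in\mathcal G_i}|G|^{-1}\mathbf 1\{Y_i-e\in G\cap W_i\}\mathbf 1\{Y_k-e'\in G\cap W_k\}.$$

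At most one term of this sum is non-zero. The variance of the degenerate part is thus at most $C\Gamma_{ik}$, where

$$\Gamma_{ik}=\sum_{G\in\mathcal G_i}\frac{\mathbf P_*(Y_i-e\in G\cap W_i)}{|G|}\cdot\frac{\mathbf P_*(Y_k-e'\in G\cap W_k)}{|G|}\le\frac{Ca}t.\tag{4.22}$$

Let $\bar\Gamma_j$ be the average of $\Gamma_{ik}$ over the pairs in $U_j$. Degenerate parts of different pairs are orthogonal, so $\mathbf{Var}_*U_j\le C(b/m+\bar\Gamma_j/m^2)$. Moreover, $U_j$ and $U_{j'}$ are conditionally independent when $|j-j'|>1$. Therefore,

$$\mathbf{Var}_*\widehat V\le\frac{Cb}{n\delta^2}+\frac C{n^2\delta^2}\sum_{j<N}\bar\Gamma_j.\tag{4.23}$$

The first term is $o(t^2/\delta^2)$ by (4.14). If (W) fails, (4.22) bounds the second by $Ca/(n^2\delta^3t)=Ct^2/(\delta^2\Lambda)$.

Suppose now that (W) holds. By (4.15), the first factor in (4.22) is $O(b)$ for bins lying below $h_i$, and the second is $O(b)$ for bins lying above $h_k$. These bins contribute at most $Cba/t\le C$. There are at most $2+2(h_k-h_i)_+/t$ other bins, and so

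$$\Gamma_{ik}\le C\big(1+(h_k-h_i)_+/t\big).\tag{4.24}$$

Call $j$ *ordinary* if $K_j$ lies in the interior of a block and $\hat h'$ either has no zero on $K_j$ or vanishes identically there. Since $\hat h'$ is a polynomial of bounded degree on each block, at most $C/\Delta$ indices are not ordinary. For these we use (4.22).

For ordinary $j$, the choice of $J_j^\pm$ ensures that $\hat h_k\le\hat h_i$ for every pair in $U_j$. Hence

$$(h_k-h_i)_+\le\int_{K_j}|\hat h'-h'|\le C\delta aR_j/\Delta.$$

Using (4.24) and $t/\delta\le a/\Delta$, we conclude that

$$\mathbf E\Big[\mathbf 1_\Omega\sum_{j<N}\bar\Gamma_j\Big]\le\frac C\delta+\frac{Ca}{\Delta t}\le\frac{Ca}{\Delta t}.$$

On $\Omega$, the second term of (4.23) thus has mean at most $Ca/(n^2\delta^2\Delta t)=Ct^2/(\delta^2\Lambda)$.

In both cases $\Lambda\to1$, so $\mathbf E[\mathbf 1_\Omega\mathbf{Var}_*\widehat V]\le Ct^2/\delta^2$. Combined with (4.21), this proves (4.18) and Theorem 2.2. $\square$

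## 5 A summary and concluding notes

Under (C1)–(C3) with $1<s\le3$, we have found the best rate at which the index of increase can be recovered from noisy outputs. The error density affects the exponent only through whether it has two walls.

The lower bounds hold for every $s>1$. They also apply to any larger class of transfer functions, including classes with the structural breaks considered by Gribkova and Zitikis (2018). The upper bound does not cover such breaks. Its restriction to $s\le3$ comes from (4.20), and we do not know whether $r_n$ remains the optimal rate for larger $s$. Adaptation to unknown $s$ and $p$ is also left open.
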